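\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cA}{\mathcal{A}}

\title{Sharp curvature bounds for optimal crop protection\\ in convex fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Almeida, Jacob de Cordemoy, Moussa and Vauchelet introduced a model of crop protection with a unique optimal intervention zone, and described this zone when the field is a ball or a product with a ball. We describe it quantitatively for convex fields in every dimension $n\geq2$. The main result is a monotonicity formula, with respect to the budget, for the largest radius of curvature of the zone. The monotone quantity is constant for balls and strictly increasing for all other convex fields. For uniformly convex fields, we also bound the ratio of this radius to the inradius of the zone, independently of the budget. This bound is optimal up to a dimensional factor. Both results rest on a maximum principle for the least Hessian eigenvalue of a transform of the adjoint state. In the limit of large diffusion they give curvature and Hessian estimates for the torsion function of a uniformly convex domain.
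\end{abstract}

\textbf{Keywords:} Optimal control, bang-bang controls, curvature of level sets, maximum principle, torsion function.

\textbf{AMS Classification:} 49J30; 49Q10; 35B50; 35E10; 35Q92.

\section{Introduction}

\paragraph{Motivation}
Suppose that a crop is protected by a mechanism that fades with time, and that this mechanism can be maintained only on a part of the field with prescribed area. Which part should be chosen? Almeida, Jacob de Cordemoy, Moussa and Vauchelet~\cite{AJMV} modelled this question by an optimal control problem. Their main theorem says that the optimal control is unique and is the characteristic function of a set. By symmetrization, they also show that this set is a ball if the field is a ball, and that it is symmetric and convex in the corresponding coordinate directions if the field is a product with one or two balls as factors.

These shape results need exact symmetry. We show that the case of the ball is the equality case of an inequality valid for all convex fields: in a precise sense, the optimal zone is rounder than the field, and it becomes rounder as the budget decreases.

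\paragraph{Description of the optimal control problem}
Let $n\geq2$, let $\Omega\subset\R^n$ be a bounded connected open set with Lipschitz boundary, and let $\alpha,D,T>0$. In the model of~\cite{AJMV}, a control $u:\Omega\to[0,1]$ produces the protection $p_u$ determined by
\begin{equation}\label{model}
p_u-D\Delta p_u=\mathrm{e}^{-\alpha(1-u)t}\ \text{ in }\Omega\times]0,T[,\qquad p_u=1\ \text{ on }\partial\Omega\times]0,T[.
\end{equation}
For a budget $L\in]0,|\Omega|]$, the problem is
\begin{equation}\label{control}
\max\left\{\cJ(u):=\int_0^T\!\!\int_\Omega p_u\,\mathrm{d}x\,\mathrm{d}t\ \Big|\ u\in \mathrm{L}^\infty(\Omega),\ 0\leq u\leq1,\ \int_\Omega u\leq L\right\}.
\end{equation}
The adjoint state is $q:=1-W$, where
\begin{equation}\label{eqW}
D\Delta W=W\ \text{ in }\Omega,\qquad W=1\ \text{ on }\partial\Omega.
\end{equation}
The function $W$ is continuous on $\overline\Omega$. In $\Omega$ it is analytic and nonconstant, and $0<W<1$. Its level sets are therefore negligible, and there is a unique $c_L\in]0,1]$ such that
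\[
\E_L:=\{x\in\Omega\mid W(x)<c_L\}
\]
has measure $L$. The level $c_L$ is strictly increasing in $L$, with $c_{|\Omega|}=1$ and $\E_{|\Omega|}=\Omega$.

\paragraph{Notations}
We write $\B(z,\rho)$ for an open ball, $\omega_n:=|\B(0,1)|$, and $\nabla^2$ for the Hessian. Let $K$ be a bounded convex open set. Its inradius is $r(K)$. Its \emph{outer rolling radius} $R(K)$ is the least $R$ such that every point of $\partial K$ lies on the boundary of a ball of radius $R$ containing $K$; it is $+\infty$ if there is no such $R$. If $\partial K$ is of class $C^2$, then $1/R(K)$ is the minimum of its principal curvatures (see Appendix~\ref{app}). We call $K$ \emph{uniformly convex} if $R(K)<\infty$. This allows corners.

Let $\Phi(s)$ be the mean of $\theta\mapsto\mathrm{e}^{s\theta_1}$ over the unit sphere of $\R^n$. Set $\Phi_D(s):=\Phi(s/\sqrt D)$ and $\Phi_D(+\infty):=+\infty$. Then $\Phi_D$ is increasing on $[0,+\infty]$, and $\Phi_D(|x|)$ is the radial solution of $D\Delta W=W$ that equals $1$ at the origin. We measure how far $K$ is from a ball by
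\[
\cA_D(K):=\frac{\Phi_D(R(K))}{\Phi_D(r(K))}\in[1,+\infty].
\]
This number equals $1$ exactly when $K$ is a ball.

\paragraph{Main results}

\begin{theorem}\label{main}
For every $L\in]0,|\Omega|]$, the unique solution of~\eqref{control} is the characteristic function $\chi_{\E_L}$. Moreover:
\begin{enumerate}[label={\rm(\roman*)}]
\item\label{i1} If $\Omega$ is symmetric about a hyperplane and convex in the orthogonal direction, then so is $\E_L$.
\item\label{i2} If $\Omega$ is convex and $L<|\Omega|$, then $\E_L$ is uniformly convex and has analytic boundary.
\item\label{i3} If $\Omega$ is convex, then the two functions
\[
L\longmapsto\frac{\Phi_D(R(\E_L))}{c_L}\qquad\text{and}\qquad L\longmapsto\cA_D(\E_L)
\]
are constant on $]0,|\Omega|]$ when $\Omega$ is a ball, and strictly increasing otherwise. In particular, $R(\E_L)$ is strictly increasing in $L$, and for $L<|\Omega|$
\begin{equation}\label{sharp}
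\Phi_D(R(\E_L))\leq c_L\,\Phi_D(R(\Omega)),\qquad \cA_D(\E_L)\leq\cA_D(\Omega).
\end{equation}
Equality holds in either inequality if and only if $\Omega$ is a ball.
\item\label{i4} If $\Omega$ is uniformly convex and $L<|\Omega|$, then
\begin{equation}\label{round}
\frac{R(\E_L)}{r(\E_L)}\leq\frac{15\,n\,R(\Omega)}{\min\{r(\Omega),\sqrt D\}}.
\end{equation}
Hence all principal curvatures of $\partial\E_L$ are at least
\[
\frac{\min\{r(\Omega),\sqrt D\}}{15\,n\,R(\Omega)}\left(\frac{\omega_n}{L}\right)^{1/n}.
\]
\end{enumerate}
\end{theorem}

The new results are items~\ref{i3} and~\ref{i4}. The first assertion is due to~\cite{AJMV}. Item~\ref{i1}, which contains the shape statements of~\cite{AJMV}, is a standard use of moving planes~\cite{BN}, and item~\ref{i2} follows from~\cite{BMS,KL}. The right-hand side of~\eqref{round} is optimal, up to a dimensional factor, for all $D>0$ and all prescribed values $0<2r(\Omega)\leq R(\Omega)$; see Proposition~\ref{optimal}.

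\paragraph{Convexity methods}
The convexity of level sets for problems like~\eqref{eqW} goes back to Makar-Limanov~\cite{ML} and Kennington~\cite{Ken}. Borrelli, Mosconi and Squassina~\cite{BMS} treat exactly our adjoint equation, and we use their transform. Strict convexity comes from the constant rank theorems of Caffarelli and Friedman~\cite{CF} and of Korevaar and Lewis~\cite{KL}. Strict power concavity has recently been obtained for fractional torsion as well~\cite{LSZ}. These statements are qualitative. Sz\'ekelyhidi and Weinkove~\cite{SW} gave a local quantitative form of the constant rank theorem.

Lower bounds for principal curvatures of level sets have mainly been studied in convex rings, by Longinetti~\cite{Lon}, Chang, Ma and Yang~\cite{CMY}, and Guan and Xu~\cite{GX}, among others. There the gradient does not vanish, and the model case is a harmonic or subharmonic function that increases inwards. Our function $q$ increases inwards, but it is strictly superharmonic and has an interior maximum. For the planar torsion problem, Ma, Shi and Ye~\cite{MSY} bound the Gauss curvature of the graph of the square root of the solution. Steinerberger~\cite{Ste} bounds the Hessian at the maximum point, both in terms of the diameter and inradius and in terms of the two extreme curvatures of the boundary. Beck~\cite{Beck} observes that the latter bound does not have the right order on ellipses.

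To our knowledge, neither~\eqref{sharp} nor~\eqref{round} was known, even in the plane or in the torsion limit $D\to\infty$. They need no upper bound on the curvature of $\partial\Omega$ and no information on the gradient there. In the torsion limit we obtain a Hessian bound that has the right order on every ellipsoid (Proposition~\ref{torsion}).

\paragraph{Summary of the methodology}
For a convex field, the function $w:=-\arccos W$ is convex. Let $\lambda$ be the least eigenvalue of its Hessian. The radii of curvature of the level sets are at most $|\nabla w|/\lambda$, and we prove a maximum principle for
\[
\frac{1}{W}\,\Phi_D\!\left(\frac{|\nabla w|}{\lambda}\right).
\]
At an interior maximum, two arguments meet. A global one encloses the level set in a tangent ball and shows that the slope of $W$ is at most that of a radial solution. A local computation shows that the slope cannot be smaller. Hopf's lemma then forces $W$ to be radial. This gives item~\ref{i3}. A second barrier, used where $\nabla w$ is small, gives item~\ref{i4}.

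\paragraph{Paper structure}
Section~\ref{prelim} establishes the estimates on $w$, and Section~\ref{proof} derives Theorem~\ref{main} from them. Section~\ref{add} treats the optimality of~\eqref{round} and the torsion function. Appendix~\ref{app} collects the facts on convex sets and convex solutions that we use.

\section{Preliminary results}\label{prelim}

Throughout this section $\Omega$ is convex and $D=1$. The general case follows by dividing all lengths by $\sqrt D$. For $s>0$ we have $\Phi''+\frac{n-1}{s}\Phi'=\Phi$, and
\begin{equation}\label{Phi}
0<\Phi'\leq\Phi,\qquad \Phi(s)\geq1+\frac{s^2}{2n},\qquad \frac{s\Phi(s)}{\Phi'(s)}\geq n.
\end{equation}
The first two properties follow from the definition. The third follows from $s^{n-1}\Phi'(s)=\int_0^st^{n-1}\Phi(t)\,\mathrm{d}t\leq s^n\Phi(s)/n$.

Set
\[
w:=-\arccos W,\qquad b:=-\cot w=\frac{W}{\sqrt{1-W^2}},\qquad P:=|\nabla w|.
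\]
Since $W=\cos w$, equation~\eqref{eqW} gives
\begin{equation}\label{eqw}
\nabla W=\frac Wb\nabla w,\qquad S:=\Delta w=b\,(1+P^2),\qquad\nabla b=(1+b^2)\nabla w.
\end{equation}
Subscripts on $w$, on $S$ and on test functions $k$ denote partial derivatives. We introduce the linearized operator
\[
\cL k:=\Delta k-2b\,\nabla w\cdot\nabla k-Vk,\qquad V:=(1+b^2)(1+P^2).
\]
Differentiating~\eqref{eqw} gives $\cL w_i=0$ for all $i$. Hence
\begin{equation}\label{LP}
\cL(P^2)=2|\nabla^2w|^2+VP^2,\qquad \cL P=\frac{|\nabla^2w|^2-|\nabla P|^2}{P}\quad\text{where }P>0.
\end{equation}
Finally, $\lambda(x)$ is the least eigenvalue of $\nabla^2w(x)$. We begin with a consequence of known results.

\begin{proposition}\label{strict}
One has $\lambda>0$ in $\Omega$, and $W$ has exactly one critical point. For $\min W<c<1$, the set $\{W<c\}$ is convex with analytic boundary, and
\begin{equation}\label{radius}
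R(\{W<c\})\leq\max_{\{W=c\}}P/\lambda.
\end{equation}
\end{proposition}

\begin{proof}
By Theorem~\ref{known}(a) and Proposition~\ref{approx}, $w$ is convex. The function $1/b=\tan(-w)$ has positive second derivative with respect to $w\in]-\pi/2,0[$, so $\nabla^2w$ has constant rank by Theorem~\ref{known}(b). Since $w<0$ in $\Omega$ and $w=0$ on $\partial\Omega$, the function $w-\varepsilon|x|^2$ has an interior minimum for small $\varepsilon>0$. Thus the rank is $n$. The normal curvature of a level set in a unit tangent direction $e$ is $\nabla^2w\,e\cdot e/P\geq\lambda/P$, and the remaining claims follow.
\end{proof}

The function $\lambda$ need not be differentiable, so we work with functions that touch it from below. Varying the null direction, as in the next proof, is a standard device in tensor maximum principles; see Andrews~\cite{And}.

\begin{proposition}\label{touch}
Let $k$ be of class $C^2$ near $\bar x\in\Omega$, with $k\leq\lambda$ near $\bar x$ and $k(\bar x)=\lambda(\bar x)$. Choose orthonormal coordinates in which $\nabla^2w(\bar x)=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and $\lambda_1=k(\bar x)$. Then at $\bar x$, for all $\theta_2,\dots,\theta_n\in\R$,
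\begin{equation}\label{key}
\cL k\leq2bk^2+4bw_1k_1-8b^2w_1^2k+\sum_{j\geq2}\left(2\theta_j^2(\lambda_j-k)-4\theta_jk_j\right).
\end{equation}
\end{proposition}

\begin{proof}
Take $\bar x=0$, let $\gamma:=b(0)w_1(0)$, and define
\[
X(x):=e_1-\sum_{j\geq2}(\theta_jx_1+\gamma x_j)e_j,\qquad F:=(\nabla^2w-kI)X\cdot X.
\]
The function $F$ is nonnegative near $0$ and vanishes at $0$. From now on everything is evaluated at $0$. The condition $\nabla F=0$ reads $w_{11j}=k_j$ for all $j$. In particular $\sum_{j\geq2}w_{1jj}=S_1-k_1$. The condition $\Delta F\geq0$ then reads
\begin{equation}\label{second}
\Delta k\leq S_{11}-4\gamma(S_1-k_1)+2\gamma^2(S-nk)+\sum_{j\geq2}\left(2\theta_j^2(\lambda_j-k)-4\theta_jk_j\right).
\end{equation}
Differentiating~\eqref{eqw} gives
\begin{align*}
S_1&=(V+2bk)w_1,\\
S_{11}&=\left(2bV+4(1+b^2)k\right)w_1^2+Vk+2bk^2+2b\,\nabla w\cdot\nabla k.
\end{align*}
Insert these expressions in~\eqref{second}, and use $\gamma=bw_1$ and $bV=(1+b^2)S$. The total coefficient of $w_1^2$ is
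\[
-2S+4k-(2n+4)b^2k.
\]
It is at most $-8b^2k$, because $k>0$, $S\geq nk$ and $n\geq2$. The other terms are those of~\eqref{key}.
\end{proof}

The next proposition is the main step. It concerns the continuous function
\[
H:=\frac{\Phi(P/\lambda)}{W}\quad\text{in }\Omega.
\]

\begin{proposition}\label{interior}
Suppose that $H$ attains its supremum $\Lambda$ over $\Omega$ at a point $\bar x$ with $P(\bar x)>0$. Then $\Omega$ is a ball of radius $\Phi^{-1}(\Lambda)$.
\end{proposition}

\begin{proof}
Since $\Lambda W\geq\Phi(P/\lambda)\geq1$, we may define $d:=\Phi^{-1}(\Lambda W)\geq0$. Then $P/\lambda\leq d$ in $\Omega$, with equality at $\bar x$. In particular, $d$ is positive and smooth near $\bar x$. Put $g:=|\nabla d(\bar x)|>0$.

\smallskip
\emph{Step 1: $g\leq1$, and the conclusion holds if $g=1$.}
Let $K:=\{W<W(\bar x)\}$ and $\rho:=d(\bar x)$. By~\eqref{radius}, $R(K)\leq\rho$. So there is a ball $\B(z,\rho)\supset K$ whose boundary passes through $\bar x$. The function $U:=\Phi(|x-z|)/\Lambda$ solves $\Delta U=U$, and $U\leq\Phi(\rho)/\Lambda=W$ on $\partial K$. Hence $U\leq W$ in $\overline K$, with equality at $\bar x$. Comparing outer normal derivatives at $\bar x$, we get
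\[
\frac{\Phi'(\rho)\,g}{\Lambda}=|\nabla W(\bar x)|\leq\frac{\Phi'(\rho)}{\Lambda}.
\]
Thus $g\leq1$. If $g=1$, Hopf's lemma gives $W=U$ in $K$, and then in $\Omega$ by analyticity. Since $W<1$ in $\Omega$ and $W=1$ on $\partial\Omega$, this forces $\Omega=\B(z,\Phi^{-1}(\Lambda))$.

\smallskip
\emph{Step 2: an algebraic inequality at $\bar x$.}
The function $k:=P/d$ touches $\lambda$ from below at $\bar x$. In the coordinates of Proposition~\ref{touch}, define at $\bar x$
\[
\nu:=\frac{\nabla w}{P},\qquad\mu_j:=\frac{\lambda_j}{k}\geq\mu_1=1,\qquad\tau:=bPd>0,\qquad N:=\frac{d\,\Phi(d)}{\Phi'(d)}\geq n.
\]
We have $\nabla d=g\nu$ and $\partial_jP=\lambda_j\nu_j$. Also, $\Delta(\Phi(d))=\Phi(d)$. Therefore
\begin{equation}\label{dk}
k_j=\frac kd\,\nu_j(\mu_j-g),\qquad d\,\Delta d=N(1-g^2)+(n-1)g^2.
\end{equation}
By~\eqref{eqw}, $P/b=|\nabla W|/W=gd/N$, so that $b/k=N/g$. Dividing the equation for $w$ by $k$ gives
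\begin{equation}\label{trace}
\sum_{j}\mu_j=\frac Ng+\tau.
\end{equation}
Since $P=kd$, we have
\[
\cL P=d\,\cL k+2\nabla k\cdot\nabla d+k(\Delta d-2bPg).
\]
By~\eqref{LP}, the left-hand side equals $\frac kd\sum_j(1-\nu_j^2)\mu_j^2$. Using~\eqref{dk}, we obtain
\[
\frac{d^2}{k}\cL k=\sum_j(1-\nu_j^2)\mu_j^2-2g\sum_j\nu_j^2\mu_j-N(1-g^2)-(n-3)g^2+2\tau g.
\]
On the other hand,~\eqref{key} with $\theta_j=\nu_j/d$ gives
\[
\frac{d^2}{k}\cL k\leq2\tau+\nu_1^2\left(4\tau(1-g)-8\tau^2\right)+\sum_{j\geq2}\nu_j^2\left(4g-2-2\mu_j\right).
\]
Since $|\nu|=1$, we have $\sum_j(1-\nu_j^2)\mu_j^2=\sum_j\nu_j^2\sum_{l\neq j}\mu_l^2$. Subtracting the last two displays therefore yields
\begin{equation}\label{Q}
\sum_j\nu_j^2Q_j\geq0,
\end{equation}
where, with $G:=N(1-g^2)+(n-3)g^2+2\tau(1-g)$,
\begin{align*}
Q_1&:=G+2g+4\tau(1-g)-8\tau^2-\sum_{l\geq2}\mu_l^2,\\
Q_j&:=G-2(1-g)\mu_j+4g-2-\sum_{l\neq j}\mu_l^2\qquad(j\geq2).
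\end{align*}

\smallskip
\emph{Step 3: $Q_j\leq-2(1-g)^2$ for all $j$.}
Let $j\geq2$. By~\eqref{trace}, $\tau-\mu_j=\sum_{l\neq j}\mu_l-N/g$. Hence
\[
Q_j=-N\frac{(1-g)^2(2+g)}{g}+(n-3)g^2-2(1-2g)+\sum_{l\neq j}\left(2(1-g)\mu_l-\mu_l^2\right).
\]
The function $t\mapsto2(1-g)t-t^2$ decreases on $[1,+\infty[$, so each of the $n-1$ terms of the sum is at most $1-2g$. As $N\geq n$, it follows that
\[
Q_j\leq(1-g)^2\left(n-3-N\,\frac{2+g}{g}\right)\leq-3(1-g)^2.
\]
For $j=1$, the inequality $\mu_l^2\geq2\mu_l-1$ and~\eqref{trace} give
\[
\sum_{l\geq2}\mu_l^2\geq\frac{2N}{g}+2\tau-n-1.
\]
Moreover $4\tau(1-g)-8\tau^2\leq(1-g)^2$. Thus
\[
Q_1\leq N\left(1-g^2-\frac2g\right)+(n-3)g^2+2g+n+1+(1-g)^2-2\tau g.
\]
The coefficient of $N$ is negative, so we may replace $N$ by $n$. We may also drop the last term. Since $0<g\leq1$ and $n\geq2$, we find
\[
Q_1\leq(1-g)\left(2+2g-\frac{2n}{g}\right)\leq-2(1-g)^2.
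\]
Now~\eqref{Q} forces $g=1$, and Step 1 completes the proof.
\end{proof}

\begin{proposition}\label{maxp}
If $R:=R(\Omega)<\infty$, then
\begin{equation}\label{point}
\Phi(P/\lambda)\leq W\,\Phi(R)\quad\text{in }\Omega.
\end{equation}
In particular $P\leq R\lambda$. If equality holds in~\eqref{point} at a point where $P>0$, then $\Omega$ is a ball.
\end{proposition}

\begin{proof}
Suppose first that $\partial\Omega$ is smooth. Then $W\in C^2(\overline\Omega)$, and $\nabla W\neq0$ on $\partial\Omega$ by Hopf's lemma. We have $P/\lambda=|\nabla W|/m$, where $m$ is the least eigenvalue of
\[
\sqrt{1-W^2}\,\nabla^2w=\nabla^2W+\frac{W}{1-W^2}\nabla W\otimes\nabla W.
\]
Testing with a vector orthogonal to $\nabla W$ shows that $m$ is bounded above. Let $x^i\to y\in\partial\Omega$, and let $e^i$ be a unit eigenvector for $m(x^i)$. Along a subsequence, $e^i\to e$. Since $W/(1-W^2)\to\infty$, the vector $e$ is orthogonal to $\nabla W(y)$, hence tangent to $\partial\Omega$. Along this subsequence,
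\[
\liminf m(x^i)\geq\nabla^2W(y)e\cdot e\geq|\nabla W(y)|/R.
\]
This proves that $\limsup_{x\to\partial\Omega}H\leq\Phi(R)$.

The field lies in a ball $\B(z,R)$, so $W\geq\Phi(|x-z|)/\Phi(R)$ by comparison. Hence $H=1/W\leq\Phi(R)$ at the critical point of $W$. If $\sup H>\Phi(R)$, the supremum is therefore attained at a point where $P>0$. By Proposition~\ref{interior}, $\Omega$ is then a ball of radius larger than $R$, which is impossible. This proves~\eqref{point} for smooth fields.

The general case follows from Proposition~\ref{approx}, since $\lambda>0$. The equality case follows from Proposition~\ref{interior}, which needs no smoothness of $\partial\Omega$.
\end{proof}

Estimate~\eqref{point} gives no lower bound for $\lambda$ at the critical point. The next proposition provides one.

\begin{proposition}\label{hess}
If $R:=R(\Omega)<\infty$, then $\lambda\geq W/(6\sqrt n\,R)$ in $\Omega$.
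\end{proposition}

\begin{proof}
By Proposition~\ref{approx} we may suppose that $\partial\Omega$ is smooth. Then $P\to\infty$ at $\partial\Omega$, so the open set $\mathcal O:=\{12nP^2<W^2\}$ has compact closure in $\Omega$. Proposition~\ref{maxp} gives
\begin{equation}\label{outside}
\lambda\geq\frac PR\geq\frac{W}{\sqrt{12n}\,R}\quad\text{in }\Omega\setminus\mathcal O.
\end{equation}
Let $Z:=W+6nP^2$, so that $W\leq Z\leq\frac32W$ in $\overline{\mathcal O}$. Let $\kappa>0$ be the minimum of $\lambda/Z$ over $\overline{\mathcal O}$.

Suppose that this minimum is attained in $\mathcal O$. At such a point,~\eqref{key} with $k=\kappa Z$ and $\theta_j=0$ gives
\begin{equation}\label{LZ}
\cL Z\leq2b\lambda Z+4bP|\nabla Z|.
\end{equation}
In $\mathcal O$ we have $P\leq W\leq b\leq S$ and $W\leq1$, and thus also $12nP^2\leq\min\{1,S\}$. By~\eqref{eqw},
\[
\cL W=W(1-2P^2-V)=-W(3P^2+bS)\geq-4S^2.
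\]
By~\eqref{LP}, $\cL(P^2)\geq2S^2/n$. Hence $\cL Z\geq8S^2$. On the other hand, the convexity of $w$ gives $\lambda\leq S/2$ and $|\nabla Z|\leq P+12nPS$. So the right-hand side of~\eqref{LZ} is at most
\[
\tfrac32S^2+4SP^2+48nP^2S^2\leq\left(\tfrac32+\tfrac16+4\right)S^2<8S^2,
\]
a contradiction.

The minimum is therefore attained on $\partial\mathcal O$, and~\eqref{outside} yields $\kappa\geq1/(\sqrt{27n}\,R)$. Since $\lambda\geq\kappa W$ in $\mathcal O$, the result follows.
\end{proof}

We finish with a gradient bound. It is a case of Payne's classical $P$-function estimate (see~\cite{Sperb}), which has a short proof here.

\begin{proposition}\label{grad}
For $L<|\Omega|$, one has $|\nabla W|\leq r(\E_L)\,W$ on $\partial\E_L$.
\end{proposition}

\begin{proof}
Let $x_0$ be the critical point of $W$ and $W_0:=W(x_0)$. Along a trajectory of $\dot x=-\nabla W$,
\[
\frac{\mathrm d}{\mathrm dt}\left(|\nabla W|^2-W^2\right)=2\left(|\nabla W|^2\Delta W-\nabla^2W\,\nabla W\cdot\nabla W\right)\geq0,
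\]
because the level sets have nonnegative mean curvature. Every trajectory stays in a compact sublevel set and converges to $x_0$. Hence $|\nabla W|^2\leq W^2-W_0^2$, and $\operatorname{arccosh}(W/W_0)$ is $1$-Lipschitz. It follows that
\[
s:=\operatorname{arccosh}(c_L/W_0)\leq\operatorname{dist}(x_0,\partial\E_L)\leq r(\E_L).
\]
On $\partial\E_L$ we conclude that $|\nabla W|/W\leq(1-W_0^2/c_L^2)^{1/2}=\tanh s\leq r(\E_L)$.
\end{proof}

\section{Proof of Theorem~\ref{main}}\label{proof}

We first recall why $\E_L$ is optimal, with a shortened form of the duality argument of~\cite{AJMV}.

\begin{proof}[Proof of existence and uniqueness]
The function $\varphi(s):=\int_0^T\mathrm{e}^{-\alpha(1-s)t}\,\mathrm{d}t$ is convex, and $\beta:=\varphi(1)-\varphi(0)>0$. Testing the equation for $1-p_u$ with $q$ gives
\[
\cJ(u)=T\int_\Omega W+\int_\Omega q\,\varphi(u).
\]
On $[0,1]$ we have $\varphi(s)\leq\varphi(0)+\beta s$, with equality at the endpoints. Write $q=(c_L-W)+(1-c_L)$. For every admissible $u$, we obtain
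\[
\cJ(\chi_{\E_L})-\cJ(u)\geq\beta\int_\Omega q\,(\chi_{\E_L}-u)\geq\beta\int_\Omega|c_L-W|\,|\chi_{\E_L}-u|.
\]
The last integral is positive unless $u=\chi_{\E_L}$ almost everywhere.
\end{proof}

\begin{proof}[Proof of item~\ref{i1}]
Let the hyperplane be $\{x_1=0\}$. By uniqueness, $W$ is even in $x_1$. For $\sigma>0$, the function $W(2\sigma-x_1,x')$ is defined on $\Omega\cap\{x_1>\sigma\}$ and solves the same equation as $W$. It is at most $W$ on the boundary of this set, hence also inside. If $(t,x')\in\Omega$ and $0\leq s<t$, the choice $\sigma=(s+t)/2$ gives $W(s,x')\leq W(t,x')$. So every sublevel set of $W$ is symmetric and convex in the $x_1$-direction.
\end{proof}

Item~\ref{i2} is contained in Proposition~\ref{strict}. For the last two items we again take $D=1$.

\begin{proof}[Proof of item~\ref{i3}]
If $\Omega=\B(z,R)$, then $W=\Phi(|x-z|)/\Phi(R)$, and the two functions are equal to $\Phi(R)$ and $1$ respectively.

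Suppose that $\Omega$ is not a ball, and let $0<L<L'\leq|\Omega|$. We claim that
\begin{equation}\label{mono}
\frac{\Phi(R(\E_L))}{c_L}<\frac{\Phi(R(\E_{L'}))}{c_{L'}}.
\end{equation}
This is clear if $R(\E_{L'})=\infty$. Otherwise, regard $\E_{L'}$ as a field. The corresponding solution of~\eqref{eqW} is $W/c_{L'}$. Applying~\eqref{radius} and~\eqref{point} to it gives~\eqref{mono} with a non-strict inequality. If equality held, then~\eqref{point} for this field would be an equality at some point of $\partial\E_L$, so $\E_{L'}$ would be a ball. Then $W$ would be a multiple of some $\Phi(|x-z|)$ in $\E_{L'}$, and in $\Omega$ by analyticity. Thus $\Omega$ would be a ball. This proves~\eqref{mono}.

Next, let $\B(z,r')\subset\E_{L'}$ with $r'=r(\E_{L'})>r(\E_L)$. By comparison, $W\leq c_{L'}\Phi(|x-z|)/\Phi(r')$ in this ball. The closed ball with centre $z$ and radius $r(\E_L)$ contains a point outside the open set $\E_L$, and there $W\geq c_L$. Hence
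\[
\frac{c_L}{\Phi(r(\E_L))}\leq\frac{c_{L'}}{\Phi(r(\E_{L'}))}.
\]
Multiplying this by~\eqref{mono} gives $\cA_1(\E_L)<\cA_1(\E_{L'})$. The remaining assertions follow because $c_L$ is strictly increasing and $\E_{|\Omega|}=\Omega$.
\end{proof}

\begin{proof}[Proof of item~\ref{i4}]
Write $R:=R(\Omega)$, $r:=r(\Omega)$ and $\ell:=\min\{r,1\}$. Choose $z$ with $\B(z,r)\subset\Omega$. By comparison, $W(z)\leq1/\Phi(r)$. So~\eqref{Phi} gives
\[
\sin^2w(z)=1-W(z)^2\geq1-\frac1{1+\ell^2/n}\geq\frac{\ell^2}{n+1}.
\]
Put $a:=\arccos c_L$, so that $\E_L=\{w<-a\}$.

Suppose that $a\leq|w(z)|/2$. By convexity, $w(\frac{x+z}2)<w(z)/2\leq-a$ for all $x\in\Omega$. Hence $r(\E_L)\geq r/2$. Since $R(\E_L)\leq R$, the ratio in~\eqref{round} is at most $2R/r$.

Suppose now that $a>|w(z)|/2$. Then $\sin a\geq\frac12|\sin w(z)|\geq\ell/(2\sqrt{n+1})$. On $\partial\E_L$ we have $P=|\nabla W|/\sin a$. By~\eqref{radius} and Propositions~\ref{hess} and~\ref{grad},
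\[
R(\E_L)\leq\frac{6\sqrt n\,R}{\sin a}\max_{\partial\E_L}\frac{|\nabla W|}{W}\leq12\sqrt{n(n+1)}\,\frac R\ell\,r(\E_L)\leq15\,n\,\frac R\ell\,r(\E_L).
\]
This proves~\eqref{round}. The curvature bound follows from $\omega_nr(\E_L)^n\leq L$.
\end{proof}

\section{Additional results and remarks}\label{add}

Lens-shaped fields show that~\eqref{round} has the right dependence on $R(\Omega)$, $r(\Omega)$ and $D$.

\begin{proposition}\label{optimal}
There is $\kappa_n>0$, depending only on $n$, with the following property. For all $D>0$ and $0<2r\leq R$, there is a convex field with $r(\Omega)=r$ and $R(\Omega)=R$ such that
\[
\sup_{0<L<|\Omega|}\frac{R(\E_L)}{r(\E_L)}\geq\frac{\kappa_nR}{\min\{r,\sqrt D\}}.
\]
\end{proposition}

\begin{proof}
Take $D=1$ and put $a:=R-r\geq R/2$. For $s>a$, the lens $K_s:=\B(ae_1,s)\cap\B(-ae_1,s)$ satisfies $r(K_s)=s-a$ and $R(K_s)=s$. Let $\Omega:=K_R$ and $C:=\Phi(1)\log4/\Phi'(1)>1$.

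As $L\to|\Omega|$, the sets $\E_L$ increase to $\Omega$. The outer rolling radius is lower semicontinuous (Appendix~\ref{app}), so the supremum is at least $R/r$. This settles the case $r\leq C$.

Let $r>C$, so that $a>1$. By H\"older's inequality $\Phi$ is log-convex, which gives $\Phi(a+C)\geq4\Phi(a)$. By~\eqref{Phi}, $\Phi(a+\log2)\leq2\Phi(a)$. With $U_\pm:=\Phi(|x\mp ae_1|)/\Phi(R)$, the comparison principle gives
\[
\max\{U_+,U_-\}\leq W\leq U_++U_-.
\]
For the level $c:=4\Phi(a)/\Phi(R)<1$, we deduce that
\[
K_{a+\log2}\subset\{W<c\}\subset K_{a+C}.
\]
Thus $\{W<c\}=\E_L$ for some $L\in]0,|\Omega|[$, with $r(\E_L)\leq C$ and $\pm\sqrt a\,e_2\in\E_L$.

Let $\rho:=R(\E_L)$. If $\B(z,\rho)\supset\E_L$, then $|z|^2\leq\rho^2-a$, so $\B(z,\rho)\supset\B(0,a/(2\rho))$. Since $\partial\E_L$ is smooth, every supporting half-space of $\E_L$ contains such a ball $\B(z,\rho)$. Hence $a/(2\rho)\leq r(\E_L)\leq C$, and $\rho/r(\E_L)\geq R/(4C^2)$. We may take $\kappa_n=1/(4C^2)$.
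\end{proof}

The estimates of Section~\ref{prelim} survive as $D\to\infty$.

\begin{proposition}\label{torsion}
Let $\Omega$ be uniformly convex, and let $-\Delta\psi=1$ in $\Omega$ with $\psi=0$ on $\partial\Omega$. Then
\begin{equation}\label{tor1}
R(\{\psi>t\})^2\leq R(\Omega)^2-2nt\qquad\text{for }0<t<\max\psi,
\end{equation}
with equality for balls. Moreover, if $x_0$ is the maximum point of $\psi$, then
\begin{equation}\label{tor2}
-\nabla^2\sqrt{2\psi}\geq\frac{I}{6\sqrt n\,R(\Omega)}\ \text{ in }\Omega,\qquad-\nabla^2\psi(x_0)\geq\frac{r(\Omega)}{6n\,R(\Omega)}\,I.
\end{equation}
\end{proposition}

\begin{proof}
Let $R:=R(\Omega)$, and define $w$, $P$ and $\lambda$ as before for general $D$. After scaling, Propositions~\ref{maxp} and~\ref{hess} read
\begin{equation}\label{scaled}
\Phi_D(P/\lambda)\leq(1-q)\,\Phi_D(R),\qquad\sqrt D\,\lambda\geq\frac{1-q}{6\sqrt n\,R}.
\end{equation}
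Since $-\Delta(\psi-Dq)=q$, the maximum principle gives $0\leq\psi-Dq\leq\|\psi\|_\infty^2/D$. By interior estimates, $Dq\to\psi$ in $C^2_{\rm loc}(\Omega)$ as $D\to\infty$. Hence $\sqrt D\,w\to-v$ in $C^2_{\rm loc}(\Omega)$, where $v:=\sqrt{2\psi}$.

The second inequality in~\eqref{scaled} now gives the first one in~\eqref{tor2}. Let $\lambda_\infty>0$ be the least eigenvalue of $-\nabla^2v$. Expanding the first inequality in~\eqref{scaled} with $\Phi_D(s)=1+s^2/(2nD)+O(D^{-2})$, we get
\[
|\nabla v|^2/\lambda_\infty^2\leq R^2-2n\psi.
\]
As in~\eqref{radius}, this implies~\eqref{tor1}. For $\Omega=\B(0,R)$ we have $\psi=(R^2-|x|^2)/(2n)$, so equality holds. Finally, $\nabla^2\psi=v\nabla^2v$ at $x_0$, and $v(x_0)\geq r(\Omega)/\sqrt n$ by comparison with an inscribed ball.
\end{proof}

\begin{remark}
For an ellipsoid with semi-axes $a_1\geq\dots\geq a_n$, one has $r(\Omega)=a_n$ and $R(\Omega)=a_1^2/a_n$. The least eigenvalue of $-\nabla^2\psi$ is $a_1^{-2}/\sum_ia_i^{-2}\leq r(\Omega)/R(\Omega)$. So the second bound in~\eqref{tor2} is within a factor $6n$ of the true value for every ellipsoid. We do not claim that the dimensional factors in~\eqref{round} and~\eqref{tor2} are optimal.
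\end{remark}

\appendix

\section{Notions and results on convex sets and convex solutions}\label{app}

Let $K$ be a bounded convex open set with support function $h_K$, and let $R>0$. We use two classical facts; see~\cite[Sections 2.5 and 3.2]{Sch}.
\begin{itemize}
\item One has $R(K)\leq R$ if and only if $\xi\mapsto R|\xi|-h_K(\xi)$ is convex. In particular, $R(\cdot)$ is lower semicontinuous for Hausdorff convergence.
\item If $\partial K$ is of class $C^2$, then $R(K)\leq R$ if and only if all principal curvatures of $\partial K$ are at least $1/R$ (Blaschke's rolling theorem).
\end{itemize}

\begin{proposition}\label{approx}
Let $\Omega$ be convex. There are smooth bounded convex domains $\Omega_j\to\Omega$ with $R(\Omega_j)\leq R(\Omega)+1/j$ whose solutions of~\eqref{eqW} converge to $W$ in $C^2_{\rm loc}(\Omega)$.
\end{proposition}

\begin{proof}
Assume $0\in\Omega$. Let $\eta_j$ be smooth probability densities on $SO(n)$ that concentrate at the identity, and set
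\[
h_j(\xi):=\int_{SO(n)}h_\Omega(O\xi)\,\eta_j(O)\,\mathrm dO+\frac{|\xi|}{j}.
\]
This is the support function of a smooth convex domain $\Omega_j$ with positive curvatures. The first fact above gives $R(\Omega_j)\leq R(\Omega)+1/j$. Moreover $\sigma_j^{-1}\Omega\subset\Omega_j\subset\sigma_j\Omega$ for some $\sigma_j\geq1$ tending to $1$.

If $q$ is the adjoint state of a domain and $\sigma\geq1$, then $\sigma^2q(\cdot/\sigma)$ is a nonnegative supersolution of $q-D\Delta q=1$ in the dilated domain. Applying this to $\Omega$ and to $\Omega_j$, we see that the adjoint state $q^j$ of $\Omega_j$ satisfies
\[
\sigma_j^{-2}q(\sigma_jx)\leq q^j(x)\leq\sigma_j^2q(x/\sigma_j)\qquad\text{for }x\in\sigma_j^{-1}\Omega.
\]
So $q^j\to q$ locally uniformly, and interior estimates give convergence in $C^2_{\rm loc}$.
\end{proof}

The following two published results were used in Proposition~\ref{strict}.

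\begin{theorem}\label{known}
\leavevmode
\begin{enumerate}[label={\rm(\alph*)}]
\item {\rm(\cite[Theorem 1.2 and Example 2.2]{BMS})} Let $\Omega$ be a bounded convex domain with $C^2$ boundary, and let $q-\Delta q=1$ in $\Omega$ with $q=0$ on $\partial\Omega$. Then the function
\[
\int_0^q\left(s-s^2/2\right)^{-1/2}\mathrm ds=\sqrt2\,\arccos(1-q)
\]
is concave in $\Omega$.
\item {\rm(\cite{KL})} Let $w$ be a smooth convex solution of $\Delta w=f(w,\nabla w)$ in a connected open set, where $f$ is smooth and positive and $\partial_w^2(1/f)>0$. Then $\nabla^2w$ has constant rank.
\end{enumerate}
\end{theorem}

\begin{thebibliography}{99}

\bibitem{AJMV} L.~Almeida, A.~Jacob de Cordemoy, A.~Moussa, and N.~Vauchelet. Analysis of a toy model for optimal crop protection. arXiv:2410.11733, 2024.

\bibitem{And} B.~Andrews. Pinching estimates and motion of hypersurfaces by curvature functions. \emph{J. Reine Angew. Math.}, 608:17--33, 2007.

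\bibitem{Beck} T.~Beck. The torsion function of convex domains of high eccentricity. arXiv:1809.09212, 2018.

\bibitem{BN} H.~Berestycki and L.~Nirenberg. On the method of moving planes and the sliding method. \emph{Bol. Soc. Brasil. Mat.}, 22:1--37, 1991.

\bibitem{BMS} W.~Borrelli, S.~Mosconi, and M.~Squassina. Concavity properties for solutions to $p$-Laplace equations with concave nonlinearities. \emph{Adv. Calc. Var.}, doi:10.1515/acv-2021-0100; arXiv:2111.14801.

\bibitem{CF} L.~A. Caffarelli and A.~Friedman. Convexity of solutions of semilinear elliptic equations. \emph{Duke Math. J.}, 52:431--456, 1985.

\bibitem{CMY} S.-Y.~A. Chang, X.-N. Ma, and P.~Yang. Principal curvature estimates for the convex level sets of semilinear elliptic equations. \emph{Discrete Contin. Dyn. Syst.}, 28:1151--1164, 2010.

\bibitem{GX} P.~Guan and L.~Xu. Convexity estimates for level sets of quasiconcave solutions to fully nonlinear elliptic equations. \emph{J. Reine Angew. Math.}, 680:41--67, 2013.

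\bibitem{Ken} A.~U. Kennington. Power concavity and boundary value problems. \emph{Indiana Univ. Math. J.}, 34:687--704, 1985.

\bibitem{KL} N.~J. Korevaar and J.~L. Lewis. Convex solutions of certain elliptic equations have constant rank Hessians. \emph{Arch. Rational Mech. Anal.}, 97:19--32, 1987.

\bibitem{LSZ} Y.~Liu, S.~Shi, and Y.~Zhang. Sharp power concavity for fractional torsion and Poisson problems in bounded convex domains. arXiv:2612.16891, 2026.

\bibitem{Lon} M.~Longinetti. On minimal surfaces bounded by two convex curves in parallel planes. \emph{J. Differential Equations}, 67:344--358, 1987.

\bibitem{MSY} X.-N. Ma, S.~Shi, and Y.~Ye. The convexity estimates for the solutions of two elliptic equations. \emph{Comm. Partial Differential Equations}, 37:2116--2137, 2012.

\bibitem{ML} L.~G. Makar-Limanov. Solution of Dirichlet's problem for the equation $\Delta u=-1$ in a convex region. \emph{Math. Notes}, 9:52--53, 1971.

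\bibitem{Sch} R.~Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}. Second edition, Cambridge University Press, 2014.

\bibitem{Sperb} R.~P. Sperb. \emph{Maximum Principles and Their Applications}. Academic Press, 1981.

\bibitem{Ste} S.~Steinerberger. Topological bounds for Fourier coefficients and applications to torsion. \emph{J. Funct. Anal.}, 274:1611--1630, 2018.

\bibitem{SW} G.~Sz\'ekelyhidi and B.~Weinkove. Weak Harnack inequalities for eigenvalues and constant rank theorems. arXiv:2010.10692, 2020.

\end{thebibliography}

\end{document}
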